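# One Pigeonhole: A Short Proof that Bounded Priors Preserve the Expected Improvement Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization can use an expert's belief by multiplying Expected Improvement (EI) by a bounded positive weight. Giroux, Guay Hottin and Bonizzato (2026) showed that this preserves Bull's simple-regret bound up to a factor set by the weight at the optimum. Existing proofs of this rate follow two quantities along the run, the posterior standard deviation and the realized improvement. We give a self-contained proof that follows neither. A right triangle in the kernel's feature space shows that EI is at most a constant times the distance to any earlier query. The regret is therefore small as soon as two queries fall in the same cell of a grid. The argument recovers the theorem with its constants, removes its additive term $2R/p$, and needs only $p$ queries after the initial design, where the original needs $3p$ in total.

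## 1 Introduction

Bayesian optimization (BO) minimizes an expensive function by fitting a Gaussian process (GP) to past evaluations and querying where an acquisition function is largest. A standard acquisition is Expected Improvement (Jones et al., 1998). A practitioner who has a belief about the location of the optimum can weight the acquisition by that belief, and then needs to know how much a wrong belief can cost.

For their method HapBO, Giroux et al. (2026) bound this cost in their main guarantee, *shaped-EI rate preservation* (their Theorem 2). A weight with values in $[m,1]$ multiplies the regret bound of Bull (2011) by a factor $\Lambda(M)\le 1/m$. Their written proof is brief because its hypotheses import four steps from Bull:

1. a two-sided estimate of EI;
2. a count of the rounds with large posterior standard deviation;
3. a telescoping count of the rounds with large improvement;
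4. the choice of a round that escapes both counts.

We ask how much of this is needed when everything is proved from the definition of EI. Our contributions are the following.

**(i)** We bound EI directly by the kernel distance to any earlier query (Lemma 1). This replaces the upper estimate in step 1, and reduces steps 2–4 to the fact that two of $p+1$ points share one of $p$ cells.

**(ii)** We obtain the remaining ingredient, Bull's lower bound on EI at the optimum, by taking the expectation of one pointwise inequality (Lemma 2).

**(iii)** We deduce the theorem in a slightly stronger form (Theorem 1). The proof covers both the zero-mean surrogate of HapBO and the unknown-mean surrogate of Bull. The only BO fact it imports is the formula for the GP posterior.

## 2 Related Work

**Prior-guided BO.** $\pi$BO weights EI by a prior whose influence decays (Hvarfner et al., 2022). $\alpha$-$\pi$BO keeps the weight fixed and bounds it below (Guay-Hottin et al., 2025), and HapBO builds on it. The statement we prove, the factor $\Lambda(M)$, and the comparison of the selected point with an optimizer are due to Giroux et al. (2026).

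**Rates for EI.** The analyses we know bound EI at the next query by the realized improvement plus a multiple of the posterior standard deviation. They then handle the improvement in one of two ways.

The first is counting, as in steps 2–4 above (Bull, 2011). Within this scheme, Wang et al. (2025a) improve the constants, and Wang et al. (2025b) control the standard deviations through information gain. Our grid is Bull's cover, which he applies to the standard deviation alone.

The second is recursion. Vazquez and Petit (2026) derive a one-step contraction of the regret, rank the standard deviations along the run, and iterate the contraction over the smallest ones. They allow any query within a fixed fraction of the maximal EI, which includes shaped EI. Using Gram determinants and Kolmogorov widths, they reach the optimal rate $n^{-\nu/d}$ for zero-mean Matérn models. For $\nu\ge1$ this is faster than the rate considered here. They also find the best constant in the scalar inequality behind Lemma 2.

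**Nearby queries.** The closest idea to ours is in the consistency proof of Vazquez and Bect (2010, Lemma 12). They show that EI tends to zero along a convergent subsequence of queries, using the fact that the incumbent is at least as good as the previous term of the subsequence. Their argument gives no rate, and Lemma 1 can be read as a quantitative form of it. Bounding regret through the separation of queries is familiar in Lipschitz optimization (see Bouttier et al., 2020). Liu (2026, Section 4) uses a similar kernel-distance estimate for the UCB score to control discretization error.

## 3 Methodology

### 3.1 Shaping the acquisition function

The objective $f$ has norm at most $R$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k$, and the surrogate has covariance $\rho^2k$. After $n_0$ initial points, shaped EI selects

$$
x_{t+1}\in\arg\max_{x\in\mathcal X}\ \mathrm{EI}_t(x)\,M(x),\qquad t\ge n_0, \tag{1}
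$$

for a fixed multiplier $M:\mathcal X\to[m,1]$. We study the simple regret $L_t=\min_{i\le t}f(x_i)-\min f$.

### 3.2 Comparing a query with an earlier one

EI measures improvement over the best observed value, so it is at most the expected improvement over any observed value. We use the value at a nearby query. With $k_x=k(x,\cdot)$ and a constant $c>0$ depending only on $R/\rho$, this gives

$$
c\,L_t\ \le\ \mathrm{EI}_t(x^\star)\ \le\ \Lambda(M)\,\mathrm{EI}_t(x_{t+1})\ \le\ \Lambda(M)(R+\rho)\,\|k_{x_{t+1}}-k_{x_i}\|
$$

for every $i\le t$, where $x^\star$ is a minimizer with the largest multiplier. While the regret is large, each query must therefore be far from all earlier ones. A compact domain has room for only a limited number of such queries.

### 3.3 Theory guarantees

For a kernel of smoothness $\nu$ in dimension $d$, the regret after $p$ shaped queries is $\Lambda(M)\cdot O(p^{-(\nu\wedge1)/d}\log^\kappa p)$, with the explicit constant in Theorem 1. Appendix A recalls the posterior, and Appendix B contains the statements and complete proofs. Table 1 compares the three routes to this rate.

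**Table 1: Steps used by each argument.** Each also needs a geometric estimate on the domain, and a grid suffices for this rate. We omit the width estimates that Vazquez and Petit need only for their faster rate.

| Step | Bull; Giroux et al. | Vazquez and Petit | Here |
|---|---|---|---|
| Lower bound on EI | two bounds, then elimination | tangent to a convex function | one pointwise inequality |
| Upper bound on EI | improvement plus deviation | improvement plus deviation | distance to an earlier query |
| Deviations along the run | count exceptional rounds | rank them | not needed |
| Improvements along the run | telescope and count | one-step recursion | not needed |
| Final step | avoid both exceptional sets | iterate the recursion | two queries share a cell |

## 4 Conclusion and future work

Rate preservation for shaped EI follows from two short inequalities and one use of the pigeonhole principle. The term $2R/p$ in the original bound comes from treating the improvement separately from the uncertainty, and it disappears when one distance bounds both.

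The result shares the limitations of the original theorem. Observations are noiseless, the kernel is fixed, and the exponent stops improving at $\nu=1$, because comparison with a single neighbor cannot exploit higher smoothness. We do not know whether comparison with several neighbors gives an equally short proof of the rate of Vazquez and Petit.

### AI use statement

This note, including its proofs, was written by an AI model.

## References

- C. Bouttier, T. Cesari, M. Ducoffe and S. Gerchinovitz (2020). Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390.
- A. D. Bull (2011). Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research* 12, 2879–2904.
- J.-S. Giroux, R. Guay Hottin and M. Bonizzato (2026). HapBO: Harnessed $\alpha$-$\pi$ Bayesian optimization via expert natural language priors. arXiv:2611.25100.
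- R. Guay-Hottin et al. (2025). Robust prior-biased acquisition function for human-in-the-loop Bayesian optimization. *Knowledge-Based Systems*, article 113039.
- C. Hvarfner, D. Stoll, A. Souza, M. Lindauer, F. Hutter and L. Nardi (2022). $\pi$BO: Augmenting acquisition functions with user beliefs for Bayesian optimization. arXiv:2204.11051.
- D. R. Jones, M. Schonlau and W. J. Welch (1998). Efficient global optimization of expensive black-box functions. *Journal of Global Optimization* 13, 455–492.
- Y. Liu (2026). Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.
- E. Vazquez and J. Bect (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference* 140, 3088–3095.
- E. Vazquez and S. Petit (2026). Simple-regret rates and minimax optimality of fixed-prior expected improvement in Matérn and squared-exponential RKHSs. arXiv:2607.29245.
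- J. Wang, H. Wang, N.-Y. Chiang and C. G. Petra (2025a). On the convergence rate of noisy Bayesian optimization with expected improvement. arXiv:2501.09262.
- H. Wang, J. Wang, Z. Dai, N.-Y. Chiang, S. H. Ng and C. G. Petra (2025b). Convergence rates of constrained expected improvement. arXiv:2505.11323.

## Appendix A. Gaussian-process Bayesian optimization

Let $k$ be a continuous positive semidefinite kernel on $\mathcal X$ with $k(x,x)=1$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of its RKHS $\mathcal H$. Then $f(x)=\langle f,k_x\rangle$ for $f\in\mathcal H$, and $\|k_x\|=1$.

The surrogate has covariance $\rho^2k$ with $\rho>0$. Its mean is either zero (Giroux et al., 2026, Appendix A) or an unknown constant with a flat prior (Bull, 2011, Section 2.2). Given exact values at $x_1,\dots,x_t$, the posterior at $x$ is $N(\mu_t(x),\rho^2s_t(x)^2)$, where

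$$
\mu_t(x)=\langle f,h\rangle,\qquad s_t(x)=\|k_x-h\|, \tag{2}
$$

and $h$ is the orthogonal projection of $k_x$ onto $V_t$. Here $V_t$ is the linear span of $k_{x_1},\dots,k_{x_t}$ in the first model and their affine hull in the second.

This is the usual description of the posterior by the best linear unbiased predictor. Indeed, the predictor $\sum_j\lambda_jf(x_j)$ has error variance $\rho^2\|k_x-\sum_j\lambda_jk_{x_j}\|^2$, and unbiasedness in the second model requires $\sum_j\lambda_j=1$.

With $z_t^*=\min_{i\le t}f(x_i)$ and $Z$ standard normal, EI for minimization is

$$
\mathrm{EI}_t(x)=\mathbb E\bigl(z_t^*-\mu_t(x)+\rho\,s_t(x)Z\bigr)^+. \tag{3}
$$

## Appendix B. Theory

**Notation.** We write $y^\pm=\max(\pm y,0)$, and $|\cdot|$ for the Euclidean norm. The set of minimizers of $f$ is $X^\star$. The regret $L_t=z_t^*-\min f$ is nonnegative and nonincreasing. With $\Phi$ and $\phi$ the standard normal distribution function and density,

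$$
\tau(z)=\mathbb E(z+Z)^+=z\Phi(z)+\phi(z)
$$

is positive and increasing. Put

$$
c=\frac{\tau(-R/\rho)}{\tau(R/\rho)}\in(0,1],\qquad
\Lambda(M)=\frac{\sup_{\mathcal X}M}{\max_{X^\star}M}\in[1,1/m].
$$

### B.1 Domain and kernel

**Assumption 1 (EI regime).**

1. The domain $\mathcal X\subset\mathbb R^d$ is compact, observations are exact, and $\|f\|\le R$.
2. The surrogate is as in Appendix A, with $\rho$ and $k(x,y)=K(x-y)$ fixed. Lengthscales are absorbed into $K$.
3. The kernel has smoothness $\nu\in(0,\infty)$ in the sense of Bull (2011, Assumption 4). That is, $K$ is $C^j$ for the largest integer $j<2\nu$, and for some $\kappa_0\ge0$ it differs from its order-$j$ Taylor polynomial at the origin by $O(|u|^{2\nu}\log^{2\kappa_0}(1/|u|))$ as $u\to0$.
4. The first $n_0\ge1$ queries are arbitrary. Later queries follow (1), with $M:\mathcal X\to[m,1]$ continuous and $m>0$.

As in Bull's rate, set $\kappa=\kappa_0$ if $\nu\le1$ and $\kappa=0$ otherwise. By (2) and Cauchy–Schwarz,

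$$
|f(x)-\mu_t(x)|=|\langle f,k_x-h\rangle|\le R\,s_t(x). \tag{4}
$$

**The grid.** There is a constant $C$, depending only on $\mathcal X$ and $K$, such that for every integer $p\ge2$ the domain is a union of at most $p$ cells with

$$
\|k_x-k_y\|\le\varepsilon_p:=C\,p^{-(\nu\wedge1)/d}\log^\kappa p
\quad\text{whenever }x,y\text{ share a cell.} \tag{5}
$$

To see this, note that $K$ is even. If $\nu\le1$, its Taylor polynomial is therefore the constant $1$. If $\nu>1$, then $K$ is $C^2$ with zero gradient at the origin. In both cases, as $r\to0$,

$$
\sup_{|x-y|\le r}\|k_x-k_y\|^2=\sup_{|x-y|\le r}2\bigl(1-K(x-y)\bigr)=O\bigl(r^{2(\nu\wedge1)}\log^{2\kappa}(1/r)\bigr).
$$

Cut a cube containing $\mathcal X$ into $\lfloor p^{1/d}\rfloor^d\le p$ equal cubes. Their diameter is of order $p^{-1/d}$, which gives (5) for large $p$. Since $\|k_x-k_y\|\le2$, enlarging $C$ covers the remaining $p\ge2$.

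### B.2 Two bounds on expected improvement

**Lemma 1 (EI near an earlier query).** For all $x\in\mathcal X$ and $i\le t$,

$$
\mathrm{EI}_t(x)\le(R+\rho)\,\|k_x-k_{x_i}\|.
$$

*Proof.* With $h$ as in (2),

$$
z_t^*-\mu_t(x)\le f(x_i)-\mu_t(x)=\langle f,k_{x_i}-h\rangle\le R\,\|k_{x_i}-h\|.
$$

Since $\mathbb EZ^+\le1$, (3) gives $\mathrm{EI}_t(x)\le R\|k_{x_i}-h\|+\rho\|k_x-h\|$. Because $k_{x_i}\in V_t$, these two norms are the legs of a right triangle with hypotenuse $\|k_x-k_{x_i}\|$. ∎

**Lemma 2 (EI at an optimizer; the inequality is Bull's).** For all $x^\star\in X^\star$ and $t\ge1$,

$$
\mathrm{EI}_t(x^\star)\ge c\,L_t.
$$

*Proof.* Put $s=s_t(x^\star)$ and $Y=s(\rho Z-R)$. By (3) and (4), $\mathrm{EI}_t(x^\star)\ge\mathbb E(L_t+Y)^+$. Since $L_t\ge0$ and $0<c\le1$, checking each sign of $Y$ gives

$$
(L_t+Y)^+\ge c\,L_t+Y^+-c\,Y^-.
$$

The last two terms cancel in expectation, because $\mathbb EY^\pm=\rho s\,\tau(\mp R/\rho)$. ∎

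### B.3 Noiseless fixed-kernel expected improvement

**Theorem 1 (shaped-EI rate preservation).** Under Assumption 1, for all $p\ge2$ and $n\ge n_0+p$,

$$
L_n\le\Lambda(M)\,\frac{\tau(R/\rho)}{\tau(-R/\rho)}\;C(R+\rho)\,p^{-(\nu\wedge1)/d}\log^\kappa p. \tag{6}
$$

In particular, for $p\ge n_0$ and $3p\le n<3(p+1)$, the bound of Giroux et al. holds:

$$
L_n\le\Lambda(M)\,B_n(\mathrm{EI})\le\frac{B_n(\mathrm{EI})}{m}, \tag{7}
$$

where

$$
B_n(\mathrm{EI})=\frac{\tau(R/\rho)}{\tau(-R/\rho)}\Bigl(\frac{2R}{p}+C(R+\rho)\,p^{-(\nu\wedge1)/d}\log^\kappa p\Bigr).
$$

*Proof.* Two of the $p+1$ queries $x_{n_0},\dots,x_{n_0+p}$ share a cell of the grid. Call them $x_i$ and $x_{t+1}$, where $n_0\le i\le t<n$. Let $x^\star$ maximize $M$ over $X^\star$. Rule (1) gives $\mathrm{EI}_t(x^\star)M(x^\star)\le\mathrm{EI}_t(x_{t+1})M(x_{t+1})$. Together with Lemmas 1 and 2 and (5), this yields

$$
c\,L_n\ \le\ c\,L_t\ \le\ \mathrm{EI}_t(x^\star)\ \le\ \Lambda(M)\,\mathrm{EI}_t(x_{t+1})\ \le\ \Lambda(M)(R+\rho)\,\varepsilon_p, \tag{8}
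$$

which is (6).

If $p\ge n_0$, then $3p\ge n_0+p$, so (6) implies (7) for $p\ge2$. For $p=1$, (7) follows from $L_n\le2R$. ∎

The bounds hold for every objective in the ball, every initial design and every way of breaking ties. They therefore also bound the worst-case expected loss under random initialization.

**Corollary 1 (the HapBO multiplier; Giroux et al.).** Let $M=1-\alpha+\alpha\pi$, with $\pi:\mathcal X\to[0,1]$ continuous and $0\le\alpha<1$. Put $\beta_\star=1-\max_{X^\star}\pi$. Then (6) and the first inequality of (7) hold with $1/(1-\alpha\beta_\star)$ in place of $\Lambda(M)$.

*Proof.* The numerator of $\Lambda(M)$ is at most $1$, and its denominator is $1-\alpha\beta_\star$. ∎

**Remark 1 (the constant $C$).** Giroux et al. take $C$ from Bull's covering argument, which shows that $s_t(x_{t+1})\le\varepsilon_p$ in all but at most $p$ rounds. The constant in (5) is that covering constant: since $s_t(x)\le\|k_x-k_{x_i}\|$ for $i\le t$, only a first visit to a cell can be exceptional.

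One could instead read their $C$ as any constant for which this count holds. Then (7) follows from the same argument, with cells in the range of $f$. At least $p+1$ rounds $t\in[p,3p]$ have $s_t(x_{t+1})\le\varepsilon_p$. Cut $[-R,R]$ into $p$ equal intervals. Two of the queries selected in those rounds, $x_i$ and $x_{t+1}$ with $i\le t$, have values in the same interval. By (4),

$$
z_t^*-\mu_t(x_{t+1})\le f(x_i)-f(x_{t+1})+R\,\varepsilon_p\le\frac{2R}{p}+R\,\varepsilon_p.
$$

Hence $\mathrm{EI}_t(x_{t+1})\le2R/p+(R+\rho)\varepsilon_p$ by (3). Since $n_0\le t\le n$, the first three inequalities of (8) apply and give (7) with that constant.
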